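# Dimension-Free Seed Variance in Tabular Reinforcement Learning after a Polynomial Burn-In

Claude

*Autonomous unpublished manuscript*

## Contributions

1. For episodic tabular MDPs with $D$ state-action pairs, returns in $[0,1]$ and $n\ge \mathrm{poly}(D)$ episodes, we learn a stochastic policy with expected suboptimality $O(\ln D\sqrt{D/n})$. Its value has variance $O(1/n)$ across independent runs.

   **Context:** The suboptimality is minimax up to the factor $\ln D$. To our knowledge, the best variance bound implied by earlier work is $\tilde O(D/n)$.

2. We show that the variance is optimal up to logarithms, and that it requires both stochastic policies and adaptive sample counts.

   **Context:** These are worst-case bounds for algorithms with expected suboptimality at most $1/16$.

3. For a one-step linear control problem, we determine the trade-off between accuracy and seed variance up to constants, over a polynomially wide range of accuracies.

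   **Context:** The result assumes $n\gtrsim d^3$ in dimension $d$. It shows that the tabular guarantee does not extend to all control problems.

## Abstract

Risk-aware AutoRL scores a learning algorithm by the mean and the variance, across seeds, of the value of the policy it learns. We ask how small this variance can be for any algorithm. In episodic tabular MDPs with $D$ state-action pairs and returns in $[0,1]$, known guarantees allow a standard deviation as large as the minimax error $\sqrt{D/n}$. We prove that, once $n$ exceeds a fixed polynomial in $D$, a stochastic policy can be learned with expected suboptimality $O(\ln D\sqrt{D/n})$ and seed variance $O(1/n)$. The variance bound does not depend on the number of states, the number of actions or the horizon, and runs share no randomness. It is optimal up to logarithms. Accurate algorithms with deterministic outputs or fixed sample counts have worst-case variance $\tilde\Omega(D/n)$. In a one-step linear control problem, by contrast, accuracy forces a variance that grows with the dimension.

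## 1 Introduction

Two runs of one reinforcement learning (RL) algorithm on one task can end with very different policies (Henderson et al., 2018; Chan et al., 2020). Bjorck et al. (2022) studied empirically whether this can be avoided. Che et al. (2026) made it an optimization target: they tune hyperparameters to maximize the mean of the learned policy's value minus a multiple of its variance across runs. Tuning can only reach trade-offs that some algorithm attains, so we ask which trade-offs are attainable at all.

There is a natural reason to expect a negative answer. Hide one good action among $D$, with an advantage of order $\sqrt{D/n}$, at the limit of what $n$ episodes can detect. Some runs find it and others do not, which produces a variance of order $D/n$. For algorithms that return deterministic policies, this argument is correct (Theorem 2).

Our main result is that stochastic policies escape it in every episodic tabular MDP, after a polynomial burn-in (Theorem 1). With returns in $[0,1]$, expected suboptimality $\varepsilon$ and seed standard deviation $\rho$ are achieved together with

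$$
O\!\left(\frac{D\ln^2 D}{\varepsilon^2}+\frac{1}{\rho^2}+\mathrm{poly}(D)\right)
$$

episodes. The cost of reliability is additive, and it matches the cost of evaluating a single fixed policy to precision $\rho$.

## 2 Problem formulation

We consider an episodic MDP with horizon $H$, a fixed initial state $s_1$ and $A\ge2$ actions. The states are partitioned into $H$ known layers, one per step. There are $D$ state-action pairs in total, so $H\le D/2$. Playing the pair $i=(s,a)$ yields an outcome $o=(r,s')$ from an unknown law $P_i$, with $r\in[0,1/H]$. We may assume $r\in\{0,1/H\}$, since the learner can round rewards at random without changing their means.

A policy is a distribution over deterministic Markov policies, sampled once per episode. This includes every stochastic Markov policy $\pi(a\mid s)$. Let $J(\pi)\in[0,1]$ be its expected return and $q_i^\pi$ its probability of visiting $i$. We write $J^*$ and $V^*$ for the optimal return and value function, and $\mathcal Q$ for the convex set of occupancy vectors $q^\pi$.

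An algorithm interacts for $n$ episodes and returns a policy $\hat\pi$. As in Che et al. (2026), we define

$$
f=\mathbb E[J(\hat\pi)],\qquad \rho^2=\operatorname{Var}[J(\hat\pi)],\qquad \mathrm{MV}=f-\alpha\rho^2 .
$$

Both moments are taken over all randomness in training, including that of the algorithm. We call $\rho^2$ the *seed variance*. Che et al. maximize $\mathrm{MV}$ over the hyperparameters of a given algorithm, whereas we allow all algorithms. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Related work

Mean-variance objectives have been studied in bandits (Sani et al., 2012) and Bayesian optimization (Makarova et al., 2021). Che et al. (2026) apply them to RL learning outcomes and adapt the number of runs per configuration. Their guarantee concerns the tuner and takes the variance of the tuned algorithm as given.

In our normalization, the minimax suboptimality of tabular RL is $\tilde\Theta(\sqrt{D/n})$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). The high-probability upper bounds imply $\rho^2=\tilde O(D/n)$.

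Replicable RL asks two runs with a shared seed to return the same policy (Eaton et al., 2023; Karbasi et al., 2023; Hopkins et al., 2025). The closest notion without a shared seed is the approximate replicability of Karbasi et al., which bounds a divergence between policies learned from a generative model. In these sample bounds, the size of the MDP multiplies the cost of reproducibility. We ask only that the value be reproduced, and the two costs then add. Lu et al. (2026) use smoothing for a different purpose, inference on the optimal value.

Several of our ingredients are known:

- Planning with Gaussian reward noise comes from Osband et al. (2016). Its interpretation as smoothing follows Abernethy et al. (2014).
- Our exploration design is a Kiefer–Wolfowitz design on occupancies, as in Li et al. (2024).
- Adding noise and extrapolating in its level resembles the method of Cook and Stefanski (1994).
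- Controlling an optimizer through concentration of optimal values is in the spirit of Chatterjee (2014).
- Our lower bounds use Cramér–Rao and Bhattacharyya arguments. See Derumigny and Schmidt-Hieber (2023) for bias-variance lower bounds in estimation.

## 4 Method

We first define a near-optimal target value that depends only on the MDP and $n$. We then give an algorithm that estimates the target and returns a policy with that value.

### 4.1 Perturbed planning

For reward bonuses $u\in\mathbb R^D$ and a standard Gaussian vector $g$, let

$$
\Psi(u)=\max_\pi\{J(\pi)+\langle q^\pi,u\rangle\},\qquad \Phi(\sigma)=\mathbb E\,\Psi(\sigma g),
$$

where $\sigma g$ is the coordinatewise product. Set $m=\lfloor n/36\rfloor$, $\zeta=n^{-1/10}$ and $\ell=4\ln(D+1)$. Define

$$
\begin{gathered}
v_i=\operatorname{Var}_{P_i}[r+V^*(s')],\qquad
\mu=\operatorname*{argmax}_{q\in\mathcal Q}\sum_i\ln(q_i+\zeta),\\
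w_i=\mu_i+\zeta,\qquad
\sigma_i^2=\frac{\ell\,(v_i+1/D)}{m\,w_i}.
\end{gathered}\tag{1}
$$

With $\pi_0$ the uniform policy, the target is

$$
T_0=\max\{T,J(\pi_0)\},\qquad T=2\Phi(\sigma)-\Phi(2\sigma).
$$

Informally, sampling errors act as Gaussian bonuses with variances $t_i$. If we add artificial noise of variance $\sigma_i^2-t_i$ and average over it, we get an unbiased estimate of $\Phi(\sigma)$ *whatever the sample counts*. The counts can therefore adapt to the data without making the target random.

The estimate has variance about $\sum_i t_i\bar q_i^{\,2}$, where $\bar q$ is the occupancy of the perturbed planner. Collecting data with that same planner gives $t_i\approx v_i/(n\bar q_i)$. The sum then becomes $\sum_i\bar q_iv_i/n\le1/n$.

### 4.2 Calibrated perturbed planning

#### 4.2.1 Adaptive re-sampling

**Pilot.** Spend $m$ episodes on reward-free exploration (Lemma 1), and run the resulting policy for $m$ more. Let $P^0$ be the empirical model, with arbitrary rows at unvisited pairs, and let $\hat q^\pi$ denote occupancies in $P^0$. Apply (1) to $P^0$ to obtain $\hat v,\hat\mu,\hat w,\hat\sigma$. Let $\pi_\mu$ be a policy with $\hat q^{\pi_\mu}=\hat\mu$, and let $\mathcal I=\{i:\hat\mu_i\ge\zeta\}$.

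**Resample$(\pi)$.** Run $\pi_\mu$ and $\pi$ for $8m$ fresh episodes each. For $i\in\mathcal I$, set

$$
k_i=\lceil m(\hat w_i+\hat q_i^\pi)\rceil,\qquad t_i=\hat v_i/k_i ,
$$

and let $\hat P_i$ be the empirical law of the first $k_i$ outcomes at $i$. If there are too few visits, keep the pilot row. For $i\notin\mathcal I$, keep the pilot row and set $t_i=0$.

Let $\hat V_u$ be the optimal value function of $\hat P$ with bonus $u$. Let $\hat\pi_u$ be its greedy policy and $\hat\Psi(u)=\hat V_u(s_1)$. For $\lambda\in\{1,2\}$, put $Y_{\lambda,i}=(\lambda^2\hat\sigma_i^2-t_i)^{1/2}g_i$ and return

$$
\hat\Phi_\lambda=\mathbb E_g\hat\Psi(Y_\lambda),\qquad \pi_\lambda=\text{the mixture of }\hat\pi_{Y_\lambda}\text{ over }g .
$$

Averaging over $g$ uses no episodes.

**The algorithm.**

1. Run the pilot.
2. Call Resample$(\pi_\mu)$, and name the returned policies $\pi_1',\pi_2'$.
3. Call Resample$(\frac12\pi_1'+\frac12\pi_2')$ to get $\hat\Phi_1,\hat\Phi_2,\pi_1$. Set $\hat T=2\hat\Phi_1-\hat\Phi_2$.
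4. Run $\pi_0$ and $\pi_1$ for $m$ episodes each, with average returns $\hat J_0,\hat J_1$. Choose $\omega\in[0,1]$ to bring $(1-\omega)\hat J_0+\omega\hat J_1$ closest to $\max\{\hat T,\hat J_0\}$.
5. With $\tilde\pi=(1-\omega)\pi_0+\omega\pi_1$, return $\hat\pi(a\mid s)\propto\hat q^{\tilde\pi}_{(s,a)}$. Act uniformly where these weights all vanish.

This uses $36m\le n$ episodes.

#### 4.2.2 Dimension-free variance guarantee

**Theorem 1.** *There are absolute constants $C,C_0$ such that, for every MDP of Section 2 and every $n\ge D^{C_0}$, the returned stochastic Markov policy satisfies*

$$
J^*-f\le C\ln D\,\sqrt{\frac Dn},\qquad
\rho^2\le\mathbb E\big(J(\hat\pi)-T_0\big)^2\le\frac Cn .
$$

In particular, $J^*-\mathrm{MV}\le C(\ln D\sqrt{D/n}+\alpha/n)$ for all $\alpha\ge0$ at once. The algorithm does not need to know $\alpha$. The proof is in Appendix A.

## 5 Lower bounds

### 5.1 Can the tabular guarantee be improved or simplified?

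**Theorem 2.** *Let $n\ge D\ge12$. Suppose an algorithm has expected suboptimality at most $\varepsilon\le1/16$ and seed variance at most $\bar\rho^2$ on every $D$-armed Bernoulli bandit. Then:*

*(a) $\varepsilon\ge\frac1{20}\sqrt{D/n}$.*

*(b) If it always returns a deterministic policy, then $\bar\rho^2\ge D/(400n)$.*

*(c) If some fixed arm receives at most $k$ pulls in expectation on every instance, then*

$$
\bar\rho^2\ge\frac{c}{k\ln^2(2+\varepsilon\sqrt k)} .
$$

Part (c) always applies with $k=n$, so the variance in Theorem 1 is optimal up to a factor $\ln^2D$. It applies with $k=n/D$ when the sample counts do not depend on the rewards. Adaptive re-sampling thus reduces the worst-case seed variance by a factor $D$, up to logarithms.

For $D\ge12$, $n\ge D^{C_0}$ and $0\le\alpha\le n$, the two theorems determine the minimax value of $J^*-\mathrm{MV}$ over tabular MDPs with $D$ pairs. It is

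$$
\tilde\Theta\big(\sqrt{D/n}+\alpha/n\big).
$$

With deterministic outputs or fixed counts, it is at least $\tilde\Omega(\min\{1,\alpha D/n\})$.

### 5.2 Does the guarantee extend to continuous control?

Consider a one-step linear system with an unknown $\theta\in\mathbb R^d$, where $\|\theta\|\le1$. The agent picks an action $a$ with $\|a\|\le\beta:=d^{1/4}$. It observes the next state $x=a+z$, with $z\sim N(0,I_d)$, and the reward $\langle\theta,x\rangle$ plus independent standard Gaussian noise.

A policy with mean action $\bar a$ has value $\langle\theta,\bar a\rangle$, and $J^*=\beta\|\theta\|$. Any fixed action can be evaluated from $n$ episodes with variance at most $2/n$.

**Theorem 3.** *Let $n\ge Cd^3$ and $Cd^{3/4}/\sqrt n\le\varepsilon\le d/\sqrt n$, for a sufficiently large $C$. Among algorithms with $J^*-f\le\varepsilon$ for all $\|\theta\|\le1$, the smallest possible value of $\sup_\theta\rho$ is*

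$$
\Theta\!\left(\frac{d}{n\varepsilon}\right).
$$

At the accurate end of this range, the seed variance is of order $\sqrt d/n$. Lowering it to $O(1/n)$ multiplies the error by order $d^{1/4}$. Appendix B proves Theorems 2 and 3.

## 6 Conclusion

After a polynomial burn-in, neither exploration nor problem size forces tabular RL to vary more across seeds than the worst-case Monte Carlo evaluation of one policy. In the linear control example, mean and variance do conflict.

The results have limitations. The burn-in exponent is large and we have not optimized it. The algorithm reproduces the value of the policy, and different runs may reach that value through different behavior. Calibration can lower the return of a lucky run, although this loss is included in Theorem 1. In the mean-variance objective, the improvement over $D/n$ changes the rate only when $\alpha\gtrsim\sqrt{n/D}$. Removing the burn-in and treating function approximation with finitely many actions remain open.

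## A Proof of Theorem 1

The notation $O^*(\cdot)$ hides a factor $(D\ln n)^{C}$. By taking $C_0$ large, each $O^*(n^{-a})$ below with $a>0$ is smaller than any required constant. We call a quantity *negligible* if its $L^2$ norm is $O^*(n^{-11/20})$.

For $i=(s,a)$, let $p_i=p_s=\max_\pi q_i^\pi$, and set $\|u\|_M=\sum_ip_i|u_i|$. The function $\Psi$ is convex and 1-Lipschitz for $\|\cdot\|_M$, and $\nabla\Psi\in\mathcal Q$ almost everywhere. For $o=(r,s')$ with $s'$ nonterminal, $p_iP_i(o)\le p_{s'}$. All value functions vanish at the terminal state.

**Lemma 1** (Theorem 3.3 of Jin et al., 2020, in our notation). *Using $O(D^8\ln^3(D/(\eta\eta'))/\eta)$ episodes, one can find a policy $\pi$ such that, with probability at least $1-\eta'$, $q_i^\pi\ge p_i/D^2$ for every $i$ with $p_i\ge\eta$.*

**Lemma 2.** *Let $Z=X+Y$, where $X,Y$ are independent centered Gaussian vectors with independent coordinates and $\operatorname{Var}X_i\le\operatorname{Var}Z_i/\ell$. Let $F$ take values in $[w,(D+1)w]$ for some $w>0$. Then $\bar F=\mathbb E[F(Z)\mid X]$ satisfies*

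$$
\mathbb E\bar F^2\le2(\mathbb EF)^2,\qquad \mathbb E[1/\bar F]\le3/\mathbb EF .
$$

*Proof.* Moving variance from $Y$ to $X$ can only increase both left sides, by Jensen's inequality. So assume $\operatorname{Var}X_i=\operatorname{Var}Z_i/\ell$. Hypercontractivity (Nelson, 1973) and its reverse form (Borell, 1982) then state that

$$
\|\bar F\|_2\le\|F\|_{1+1/\ell},\qquad \|\bar F\|_{-1}\ge\|F\|_{1-2/\ell}.
$$

Rescale so that $1/(D+1)\le F\le1$. Since $\ell=4\ln(D+1)\ge4$,

$$
\|F\|_{1+1/\ell}\le(\mathbb EF)^{1-1/\ell}\le e^{1/4}\,\mathbb EF,\qquad
\|F\|_{1-2/\ell}\ge(\mathbb EF)^{1+4/\ell}\ge e^{-1}\,\mathbb EF .\qquad\square
$$

Let $K=(D\ln n)^{C_1}$ for a large absolute constant $C_1$, fixed before $C_0$. Call a model $\hat P$ *accurate* if, for all $i$ and $o$,

$$
p_i|\hat P_i(o)-P_i(o)|\le K\sqrt{p_iP_i(o)/n}+K^2/n .\tag{2}
$$

This implies $p_i\|\hat P_i-P_i\|_1=O^*(\sqrt{p_i/n}+1/n)$. Define

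$$
b(u)_i=(\hat P_i-P_i)[r+\hat V_u(s')],\qquad \xi_i=(\hat P_i-P_i)[r+V^*(s')].
$$

**Lemma 3.** *For any model $\hat P$, we have $\hat\Psi(u)=\Psi(u+b(u))$, and $\hat\pi_u$ attains the maximum on the right. If $\hat P$ is accurate, with occupancies $\hat q^\pi$, then:*

*(a) $\sup_\pi\|\hat q^\pi-q^\pi\|_1=O^*(n^{-1/2})$.*

*(b) $p_s|\hat V_0(s)-V^*(s)|=O^*(n^{-1/2})$ for all $s$.*

*(c) $\|b(u)-\xi\|_M=O^*(n^{-3/4}+n^{-1/2}\|u\|_\infty)$ for all $u$.*

*(d) If $\hat q^{\pi'}=\hat q^\pi$, then $|J(\pi')-J(\pi)|=O^*\big(\sqrt{(J^*-J(\pi))/n}+n^{-3/4}\big)$.*

*Proof.* We have $u_i+\hat P_i[r+\hat V_u]=u_i+b(u)_i+P_i[r+\hat V_u]$. Hence $\hat V_u$ and $\hat\pi_u$ solve the Bellman equations of $P$ with bonus $u+b(u)$. This proves the first claim.

(a) Couple the two trajectories until they separate. This bounds the left side by $H\sum_ip_i\|\hat P_i-P_i\|_1$.

(b) By the first claim, $|\hat V_0(s)-V^*(s)|$ is at most the largest expected sum of $|b(0)_j|$ along a trajectory started at $s$. A policy that reaches $s$ with probability $p_s$ can be continued by any policy. Therefore $p_s|\hat V_0(s)-V^*(s)|\le\|b(0)\|_M=O^*(n^{-1/2})$.

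(c) Since $|\hat V_u-\hat V_0|\le H\|u\|_\infty$, we have $\|b(u)-b(0)\|_M=O^*(n^{-1/2}\|u\|_\infty)$. By (2),

$$
p_i|b(0)_i-\xi_i|\le\sum_o\big(K\sqrt{p_{s'}/n}+K^2/n\big)\,|\hat V_0-V^*|(s').
$$

Because $|\hat V_0-V^*|\le1$, part (b) gives $\sqrt{p_{s'}}\,|\hat V_0-V^*|(s')=O^*(n^{-1/4})$.

(d) Let $\Delta_i=V^*(s)-P_i[r+V^*(s')]\in[0,1]$. Put $\Gamma=\langle q^\pi,\Delta\rangle=J^*-J(\pi)$ and $\hat\Gamma=\langle\hat q^\pi,\Delta\rangle$.

First let $\pi$ be deterministic, and let $q_s$ be its probability of visiting $s$. Let $W(s),\hat W(s)\in[0,H]$ be its expected sums of $\Delta$ from $s$ under $P$ and $\hat P$. Telescoping shows that $\hat W(s)-W(s)$ is the expected sum of $(\hat P_i-P_i)\hat W$ along a $P$-trajectory from $s$. Thus $q_s|\hat W-W|(s)=O^*(n^{-1/2})$. Also $q_sW(s)\le\Gamma$, so

$$
\sqrt{q_s}\,\hat W(s)\le\sqrt{Hq_s\hat W(s)}=O^*(\sqrt\Gamma+n^{-1/4}).
$$

Multiplying (2) by $q^\pi_i/p_i\le1$ gives $q_i^\pi|\hat P_i(o)-P_i(o)|\le K\sqrt{q_{s'}/n}+K^2/n$. Consequently,

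$$
|\hat\Gamma-\Gamma|=\Big|\sum_iq^\pi_i(\hat P_i-P_i)\hat W\Big|=O^*\big(\sqrt{\Gamma/n}+n^{-3/4}\big).
$$

By Jensen's inequality this extends to mixtures. Apply it to $\pi$ and $\pi'$, which share $\hat\Gamma$. It first gives $J^*-J(\pi')\le\Gamma+O^*(n^{-1/2})$, and a second application gives (d). $\square$

*Proof of Theorem 1.*

**Step 1 (The target is near-optimal).** First-order optimality of $\mu$ gives

$$
\sum_iq_i/w_i\le D\quad\text{for all }q\in\mathcal Q,\qquad\text{and hence}\qquad p_i\le Dw_i .\tag{3}
$$

Under any policy, $U_h=1-\sum_{j<h}r_j-V^*(s_h)$ is a submartingale in $[0,1]$. If $i_h$ is the pair played at step $h$, then $\mathbb EU_{h+1}^2\ge\mathbb EU_h^2+\mathbb Ev_{i_h}$. Summing over $h$ yields

$$
\langle q,v\rangle\le1\quad\text{for all }q\in\mathcal Q .\tag{4}
$$

By Cauchy–Schwarz, (3) and (4), we have $\langle q,\sigma\rangle\le\sqrt{2\ell D/m}$. Jensen's inequality gives $\Phi(\sigma)\ge J^*$. Therefore

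$$
J^*-T_0\le\Phi(2\sigma)-J^*\le2\sqrt{2\ell D/m}\;\mathbb E\|g\|_\infty\le C\ln D\sqrt{D/n}.\tag{5}
$$

**Step 2 (The pilot).** In each phase, represent the successive outcomes at each pair $i$ by a fresh i.i.d. sequence with law $P_i$, independent across pairs.

Condition (2) is automatic when $p_i\le K^2/n$. Otherwise, Bernstein's inequality and a union bound give it for the empirical law of the first $k$ outcomes, for all $np_i/K\le k\le n$, with probability $1-O(n^{-2})$. Apply Lemma 1 with $\eta=K^2/n$ and $\eta'=n^{-2}$. A Chernoff bound shows that the pilot collects this many outcomes with probability $1-O(n^{-2})$. Thus $P^0$ is accurate with probability $1-O(n^{-2})$. Until the last step, we condition on a fixed accurate pilot.

The function $L(q)=\sum_i\ln(q_i+\zeta)$ is $1/\zeta$-Lipschitz in $\ell_1$ and $\frac14$-strongly concave on $[0,1]^D$. Lemma 3(a) and the optimality of $\hat\mu$ give $L(\mu)-L(q^{\pi_\mu})=O^*(n^{-2/5})$. Hence $\|\hat\mu-\mu\|_\infty=O^*(n^{-1/5})$ and

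$$
\hat w_i/w_i=1+O^*(n^{-1/10}).
$$

Next, $|\hat v_i-v_i|\le3\|P_i^0-P_i\|_1+4P_i|\hat V_0-V^*|$, where $\hat V_0$ refers to $P^0$. Lemma 3(b) gives $p_i|\hat v_i-v_i|=O^*(n^{-1/2})$. There are two cases.

- For $i\in\mathcal I$, we have $p_i\ge\zeta/2$. So $|\hat v_i-v_i|=O^*(n^{-2/5})$ and $\hat\sigma_i/\sigma_i=1+O^*(n^{-1/10})$. By (3), $p_i\sigma_i=O^*(n^{-1/2})$.
- For $i\notin\mathcal I$, we have $p_i\le3D\zeta$. Both $\sigma_i$ and $\hat\sigma_i$ are $O^*((n\zeta)^{-1/2})$.

In both cases $p_i|\hat\sigma_i-\sigma_i|$ is negligible. Therefore

$$
\Phi(\lambda\hat\sigma)-\Phi(\lambda\sigma)\ \text{ is negligible for }\lambda=1,2.\tag{6}
$$

**Step 3 (Sampling errors act as Gaussian bonuses).** Fix a call Resample$(\pi)$ and condition on everything before it. We construct $X\sim N(0,\operatorname{diag}t)$, independent of $g$, such that

$$
\delta:=\sum_{\lambda=1,2}\mathbb E_g\|b(Y_\lambda)-X\|_M\ \text{ is negligible, uniformly in }\pi.\tag{7}
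$$

For $i\in\mathcal I$, Lemma 3(a) shows that the expected number of visits is at least $3m(\hat w_i+\hat q_i^\pi)\ge2k_i$. Also $k_i\ge\max\{m\zeta,\,mp_i/(2D)\}$. So, outside an event of probability $O(n^{-2})$, all counts are reached and $\hat P$ is accurate.

For $i\in\mathcal I$, define $\xi_i$ from the first $k_i$ terms of its i.i.d. sequence, whether or not they are observed. On the good event this agrees with Lemma 3. Since $\mathbb E_g\|Y_\lambda\|_\infty=O^*(n^{-9/20})$, part (c) gives $\mathbb E_g\|b(Y_\lambda)-\xi\|_M=O^*(n^{-3/4})$. On the exceptional event this quantity is $O^*(1)$. It is therefore negligible.

For $i\notin\mathcal I$, set $X_i=0$. Then $p_i|\xi_i|=O^*(\sqrt{\zeta/n})$ is negligible.

For $i\in\mathcal I$, use Skorokhod embedding (Billingsley, 1995, Theorem 37.7), independently across $i$. It gives $k_i\xi_i=B(S)$ for a Brownian motion $B$. The stopping time $S$ is a sum of $k_i$ i.i.d. terms with mean $v_i$ and second moment at most $4$. Set $X_i=B(k_i\hat v_i)/k_i$, which has law $N(0,t_i)$. By the Itô isometry,

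$$
\mathbb E(\xi_i-X_i)^2=\frac{\mathbb E|S-k_i\hat v_i|}{k_i^2}\le\frac2{k_i^{3/2}}+\frac{|v_i-\hat v_i|}{k_i}=O^*(n^{-13/10}).
$$

This proves (7).

**Step 4 (What one call returns).** Put $Z_\lambda=X+Y_\lambda$, and define

$$
G_1(X)=\mathbb E_g\Psi(Z_1),\qquad G_2(X)=\mathbb E_g\Psi(Z_2),\qquad G_3(X)=\mathbb E_g\Psi(2Z_1).
$$

The vector $Z_\lambda$ has the law of $\lambda\hat\sigma g$ for every choice of counts. So these three variables have conditional means $\Phi(\hat\sigma)$, $\Phi(2\hat\sigma)$ and $\Phi(2\hat\sigma)$.

By the first claim of Lemma 3,

$$
|\hat\Phi_\lambda-G_\lambda(X)|\le\delta .\tag{8}
$$

By the same claim, for each $g$ the policy $\pi^g=\hat\pi_{Y_\lambda}$ satisfies

$$
J(\pi^g)+\langle q^{\pi^g},Z_\lambda\rangle\ge\Psi(Z_\lambda)-2\|b(Y_\lambda)-X\|_M .\tag{9}
$$

Take $\lambda=1$, double (9), and subtract the inequality $J(\pi^g)+\langle q^{\pi^g},2Z_1\rangle\le\Psi(2Z_1)$. Averaging over $g$ gives

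$$
J(\pi_1)\ge2G_1(X)-G_3(X)-4\delta .\tag{10}
$$

Inequality (9) also implies, for all $y\in\mathbb R^D$,

$$
G_\lambda(X+y)\ge G_\lambda(X)+\langle q^{\pi_\lambda},y\rangle-2\delta .
$$

Since $0\le\partial_i\Psi\le1$ and $\operatorname{Var}Y_{\lambda,i}\ge1/(Dm)$, Gaussian integration by parts gives $|\partial_i^2G_\lambda|\le\sqrt{Dm}$. Take $y=\pm he_i$ and optimize over $h>0$. This yields $|q_i^{\pi_\lambda}-\partial_iG_\lambda(X)|\le2(\delta\sqrt{Dm})^{1/2}$. With (7) and Lemma 3(a),

$$
\mathbb E\big|\hat q_i^{\pi_\lambda}-\partial_iG_\lambda(X)\big|=O^*(n^{-1/40}).\tag{11}
$$

**Step 5 (The first call finds good counts).** Let $\bar q_\lambda=\mathbb E\nabla\Psi(\lambda\hat\sigma g)\in\mathcal Q$, which depends only on the pilot. By (3), the function $F=w_i+\partial_i\Psi$ takes values in $[w_i,(D+1)w_i]$. In both calls $t_i\le\hat\sigma_i^2/\ell$, so Lemma 2 applies, with $\bar F=w_i+\partial_iG_\lambda(X)$.

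The counts of the second call satisfy $k_i\ge\frac m2(w_i+\hat q_i^{\pi'_\lambda})$ for each $\lambda$. The map $x\mapsto1/(w_i+x)$ is $w_i^{-2}$-Lipschitz on $[0,\infty)$. Applying Lemma 2 and (11) to the first call gives

$$
\mathbb E\frac1{k_i}\le\frac2m\left(\frac3{w_i+\bar q_{\lambda,i}}+\frac{O^*(n^{-1/40})}{w_i^2}\right).\tag{12}
$$

**Step 6 (The second call has dimension-free error).** Let $G$ be $G_1$, $G_2$ or $G_3$ in the second call, with $\lambda=1,2,2$ respectively. Condition on the first call. Lemma 2 gives

$$
\mathbb E(\partial_iG)^2\le8(w_i+\bar q_{\lambda,i})^2 .
$$

For $G_3$ we use $F(z)=w_i+(\partial_i\Psi)(2z)$, and the chain rule contributes the factor $4$.

The Gaussian Poincaré inequality states that $\operatorname{Var}G(X)\le\sum_it_i\,\mathbb E(\partial_iG)^2$. The conditional mean $\Phi(\lambda\hat\sigma)$ does not depend on the first call. Averaging over that call with (12), and using $w_i+\bar q_{\lambda,i}\le(D+1)w_i$, we obtain

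$$
\mathbb E\big(G(X)-\Phi(\lambda\hat\sigma)\big)^2
\le\frac{48}m\sum_{i\in\mathcal I}\hat v_i(\mu_i+\zeta+\bar q_{\lambda,i})+\frac{O^*(n^{-1/40})}m
\le\frac{100}m .
$$

The last inequality uses Step 2 and applies (4) to $\mu$ and $\bar q_\lambda$. Together with (6), (8) and (10), this gives

$$
\|\hat T-T\|_{L^2}\le\frac{31}{\sqrt m},\qquad \|(T-J(\pi_1))_+\|_{L^2}\le\frac{31}{\sqrt m}.\tag{13}
$$

**Step 7 (Calibration).** The chosen $\omega$ misses $\max\{\hat T,\hat J_0\}$ by at most $(\hat T-\hat J_1)_+$. The errors $\epsilon_j=|\hat J_j-J(\pi_j)|$ have $L^2$ norm at most $1/(2\sqrt m)$. By the triangle inequality,

$$
|J(\tilde\pi)-T_0|\le2\epsilon_0+2\epsilon_1+2|\hat T-T|+(T-J(\pi_1))_+ .
$$

By (13), the right side has $L^2$ norm at most $95/\sqrt m$. With (5), it follows that $\mathbb E[J^*-J(\tilde\pi)]=O^*(n^{-1/2})$.

Induction over the layers shows that $\hat\pi$ and $\tilde\pi$ have the same occupancy in $P^0$. So Lemma 3(d) makes $J(\hat\pi)-J(\tilde\pi)$ negligible. Inaccurate pilots add $O(n^{-2})$ to the mean squared error. Hence $\mathbb E(J(\hat\pi)-T_0)^2\le C/n$ unconditionally.

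Since $T_0$ is not random, this bounds $\rho^2$. Combining it with (5) bounds $J^*-f$. $\square$

## B Proofs for Section 5

*Proof of Theorem 2.* Give one arm $i$ the mean $\frac12+\Delta$, with $|\Delta|\le\frac14$, and give all others the mean $\frac12$. Then $J(\hat\pi)=\frac12+\Delta\hat\pi(i)$. The function $x(\Delta)=\mathbb E_\Delta\hat\pi(i)$ is a polynomial.

**Step 1 (Parts a and b).** By Markov's inequality, some arm $i$ has $x(0)\le3/D\le\frac14$ and at most $3n/D$ expected pulls at $\Delta=0$. Put $\Delta_0=\frac1{10}\sqrt{D/n}$. The KL divergence from the law of a run at $0$ to its law at $\Delta_0$ is at most $12n\Delta_0^2/D=0.12$. Pinsker's inequality gives $x(\Delta_0)\le\frac12$, so $\varepsilon\ge\Delta_0/2$.

Accuracy gives $x(\frac14)\ge\frac34$. Hence $x(\Delta)=\frac12$ for some $\Delta\ge\Delta_0$. If $\hat\pi(i)\in\{0,1\}$, the variance at this $\Delta$ is $\Delta^2/4\ge D/(400n)$.

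**Step 2 (Part c).** Let $i$ be the arm in the hypothesis. Accuracy gives $x(4\varepsilon)\ge\frac34$ and $x(-4\varepsilon)\le\frac14$. The Fisher information of a run is at most $\kappa=16k/3$. By the Cramér–Rao inequality,

$$
|x'(\Delta)|\le\sqrt\kappa\,\min\Big\{\frac12,\frac{\bar\rho}{|\Delta|}\Big\}\le\frac{2\bar\rho\sqrt\kappa}{2\bar\rho+|\Delta|}.
$$

In particular $\bar\rho>0$. Integrate over $[-4\varepsilon,4\varepsilon]$ and put $y=\bar\rho\sqrt\kappa$. Then

$$
\tfrac18\le y\ln(1+2\varepsilon\sqrt\kappa/y)\le y\ln(1+2\varepsilon\sqrt\kappa)+\sqrt y .
$$

One of the last two terms is at least $1/16$, which proves (c). $\square$

*Proof of Theorem 3.*

**Step 1 (Variance bounds curvature).** Let $f(\theta)=\mathbb E_\theta J(\hat\pi)$, defined for all $\theta\in\mathbb R^d$. Differentiating the Gaussian likelihood shows that $f$ is twice continuously differentiable, with derivatives of at most linear growth. For the prior $\theta\sim N(0,tI_d)$, put $M(t)=\mathbb Ef(\theta)$. Then $M'(t)=\frac12\mathbb E\operatorname{tr}\nabla^2f(\theta)$.

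Given the data and the algorithm's randomness, the posterior is $N(\bar\theta,\Lambda^{-1})$ with $\Lambda=I_d/t+\sum_jx_jx_j^\top$. Under this conditioning $J(\hat\pi)$ is linear in $\theta$. Let

$$
Q=\|\Lambda(\theta-\bar\theta)\|^2-\operatorname{tr}\Lambda ,
$$

whose conditional second moment is $2\|\Lambda\|_F^2$. Two integrations by parts against the posterior give

$$
\mathbb E\operatorname{tr}\nabla^2f(\theta)=\mathbb E\big[(f(\theta)-J(\hat\pi))\,Q\big].
$$

We have $\sum x_jx_j^\top\preceq2\sum a_ja_j^\top+2\sum z_jz_j^\top$. Moreover, $\|\sum a_ja_j^\top\|_F\le n\sqrt d$ and $\mathbb E\|\sum z_jz_j^\top\|_F^2=nd(n+d+1)\le3n^2d$. For $t\ge1/n$, it follows that $(\mathbb E\|\Lambda\|_F^2)^{1/2}\le7n\sqrt d$. By Cauchy–Schwarz,

$$
M'(t)\le5n\sqrt d\;\|f(\theta)-J(\hat\pi)\|_{L^2}.\tag{14}
$$

**Step 2 (Accuracy forces curvature).** Let $\bar\rho=\sup_{\|\theta\|\le1}\rho$ and $t_0=\varepsilon^2/d^{3/2}\ge1/n$. For $t\le16t_0$,

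$$
\beta^2\,\mathbb E\big[\|\theta\|^2\mathbf 1\{\|\theta\|>1\}\big]\le\beta^2\,\mathbb E\|\theta\|^8\le C\varepsilon^8 .
$$

Since $|J|\le\beta\|\theta\|$, the norm in (14) is at most $\bar\rho+C\varepsilon^4$. Using $\sqrt{2td/\pi}\le\mathbb E\|\theta\|\le\sqrt{td}$, we also get

$$
M(t_0)\le\varepsilon,\qquad M(16t_0)\ge\big(4\sqrt{2/\pi}-1\big)\varepsilon-C\varepsilon^4\ge2\varepsilon .
$$

Integrating (14) over $[t_0,16t_0]$ gives $\bar\rho+C\varepsilon^4\ge d/(75n\varepsilon)$. The assumptions on $n$ and $\varepsilon$ make $C\varepsilon^4$ at most half the right side. This proves the lower bound.

**Step 3 (A matching algorithm).** The assumed range of $\varepsilon$ implies $d\ge6$. Play $a=0$ for $n_1=\lfloor n/2\rfloor$ episodes and compute the least-squares estimate of $\theta$.

With probability at least $1-e^{-n_1/32}$, the Gaussian design has smallest singular value at least $\sqrt{n_1}/4$ (Davidson and Szarek, 2001). If this fails, return $a=0$, which changes the bounds below by $O(n^{-1/2})$. Otherwise, add independent Gaussian noise so that the estimate has law $\hat\theta\sim N(\theta,\nu^2I_d)$, with $\nu^2=16/n_1$.

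Play $\hat a=\beta\hat\theta/\|\hat\theta\|$ for $n_1$ episodes. The average reward is $y=U+\eta$, where $U=\langle\theta,\hat a\rangle$ and $\mathbb E\eta^2\le2/n_1$. Let $\psi(y)=(y-\varepsilon/4)_+$, and return the action $\hat a\,\psi(y)/y$, read as zero when $\psi(y)=0$. Its value differs from $\psi(U)$ by at most $2|\eta|$.

Since $U\ge J^*-2\beta\|\hat\theta-\theta\|$, the expected suboptimality is at most $\varepsilon/4+O(d^{3/4}/\sqrt n)\le\varepsilon$.

If $\beta\|\theta\|\le\varepsilon/4$, then $\psi(U)=0$. Otherwise, we use $\|\nabla_{\hat\theta}U\|\le\beta\|\hat\theta-\theta\|/\|\hat\theta\|$. The function $\|x\|^{-4}$ is superharmonic for $d\ge6$, so $\mathbb E\|\hat\theta\|^{-4}\le\|\theta\|^{-4}$. The Poincaré and Cauchy–Schwarz inequalities give

$$
\operatorname{Var}\psi(U)\le\frac{2\beta^2\nu^4d}{\|\theta\|^2}\le\frac{32\nu^4d^2}{\varepsilon^2}.
$$

Thus $\rho=O(n^{-1/2}+d/(n\varepsilon))$. The second term dominates because $\varepsilon\le d/\sqrt n$. $\square$
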